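# Tight Accuracy Bounds for Non-Intrusive Load Monitoring under Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding Laplace noise to smart meter readings provides differential privacy, but it is unclear how much the noise hides about individual appliances. Wang, Zhang, Lu and Wu studied this question through upper and lower bounds on the accuracy of non-intrusive load monitoring (NILM). Their one-shot bounds have different rates, and their multi-shot error bounds drift apart by a further factor of order $T^2$ over $T$ slots. We determine the best worst-case error over all algorithms, for every vector of appliance powers. For one-shot inference, our bounds match within a factor of 4. For multi-shot inference, where the load may react to earlier released readings, the optimal error is of order

$$e^{-\epsilon a/\delta}+\min\{1,\;T(1+\epsilon)^{k-1}e^{-\epsilon h/\delta}\},$$

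uniformly in $T$ and the privacy parameter $\epsilon$. Here $\delta/2$ is the sensitivity, and $a,h,k$ are explicit combinatorial quantities of the household. An online algorithm attains this rate. Finally, over long horizons, any amount of noise reduces the worst-case accuracy to that of guessing, apart from the contribution of logarithmically many appliances.

## I. Introduction

A smart meter reports the total consumption of a household every few seconds. NILM recovers the states of individual appliances from this stream [2]. The results help with energy saving and demand management, and they also reveal when the residents cook, sleep or leave home. A standard protection is differential privacy (DP), obtained by adding Laplace noise to each reading [3]. A consumer who is offered a parameter $\epsilon$ will want to know how accurately the appliances can still be monitored, and for how long.

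Wang *et al.* [1] gave a first answer through compressive sensing. Their one-shot error has an upper bound of order $(\delta+\delta/\epsilon)/N$ for $N$ appliances, and a lower bound that decays roughly as $e^{-\epsilon}$ [1, Theorems 3 and 4]. Over $T$ slots, the first bound grows linearly in $T$ and the second shrinks as $1/T$ [1, Theorem 5]. They list tighter bounds and an analysis of individual appliances as future work. This paper provides both.

### A. Related Works

Dong *et al.* [4] have bounded the success probability of any NILM algorithm by that of the optimal test between given scenarios, with explicit formulas for Gaussian noise. Farokhi [5] has derived a lower bound on the error from Fisher information. Pöchacker *et al.* [6] have studied appliance powers as a code for the appliance states. Recently, Zhang *et al.* [7] have given local Cramér–Rao benchmarks for repeated private aggregates. These works do not determine the minimax error under sparse switching.

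Kaddouri and Ndaoud [8] have obtained sharp recovery rates for slowly mixing Gaussian hidden Markov models with two states. The main difficulty in NILM, that different states can have the same total power, does not arise there.

We use several classical ideas. Our converses rely on Le Cam's two-point method [9], whose attainability in other models is studied in [10], [11], and on the second moment method for a signal at an unknown location [12]. Our decoder modifies the Viterbi algorithm and is analyzed through error events, following Forney [13]. The danger of distinct paths with equal outputs is familiar from quasi-catastrophic trellises [14]. We also use the counting bound for distinct subset sums [15].

### B. Our Contributions

- *Tight One-shot Bounds:* We determine the optimal error within a factor of 4, for all powers and all $\epsilon$. The result covers individual appliances and every symmetric log-concave noise with full support (Theorem 1).
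- *Tight Multi-shot Bounds:* We determine the joint dependence of the optimal error on $\epsilon$ and $T$, up to constants that depend on neither. This is our main result (Theorem 2).
- *Long-run Limit:* The accuracy ceiling in [1] tends to 1 as $T$ grows. We prove a ceiling of $\frac12+\frac{b}{2N}$, where $b$ is logarithmic in the dynamic range of the powers (Theorem 3).

Section II sets up the model. Sections III and IV treat one-shot and multi-shot inference. Section V works out examples, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

### A. Loads and Noise

A household has $N$ appliances with powers $\mathbf P=(P_1,\dots,P_N)$, where $0<P_i\le P_{\max}$. Its state in slot $t$ is $X_t\in\{0,1\}^N$, and $X_0$ is known. We call $\mathbf P\cdot x$ the *level* of a state $x$.

**Assumption 1** (Sparsity). There is an integer $U\ge1$ with $\|X_t-X_{t-1}\|_1\le U$ for all $t$.

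A state sequence with this property is a *path*. Any state can be reached from any other in $m=\lceil N/U\rceil$ slots.

**Assumption 2** (Bounded fluctuation). The reading $y_t$ lies in the band $I(X_t)$, where $I(x)=[\mathbf P\cdot x-\rho,\ \mathbf P\cdot x+\rho]$.

The meter releases $Y_t=y_t+n_t$. As in [1], the $n_t$ are independent with density $e^{-|s|/\lambda}/(2\lambda)$, where $\lambda=\delta/(2\epsilon)$. We write

$$u=\epsilon/\delta=1/(2\lambda).$$

**Remark:** In [1] a reading ranges over an interval of length at most $\delta/2$, which corresponds to $\rho=\delta/4$ when the interval is centered. We allow any $\rho\ge0$ and take the worst case over the band. We do not need the power concentration assumption of [1].

### B. Inference Accuracy

A *load* is a process $(X_t,y_t)$ satisfying both assumptions. It may depend on $Y_1,\dots,Y_{t-1}$ and on private randomness independent of the noise. Such dependence is possible when consumers inject the noise themselves or respond to prices computed from the released data. Adaptive inputs of this kind are also studied in DP under continual observation [16]. A load is *fixed* if it is a deterministic sequence.

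An algorithm knows the model parameters, sees $Y_1,\dots,Y_T$, and may be randomized. The optimal error is

$$\mathcal E_T=\inf_{\hat X}\ \sup_{\text{loads}}\ \frac1{NT}\sum_{t=1}^T\mathbf E\|\hat X_t-X_t\|_1 .$$

Thus $1-\mathcal E_T$ is the best accuracy that can be guaranteed in the measure of [1]. Restricting the supremum to fixed loads defines $\mathcal E_T^{\rm fix}\le\mathcal E_T$. The two agree for $T=1$.

Our bounds are expressed through the *gap* between two bands,

$$c(x,x')=\big(|\mathbf P\cdot(x-x')|-2\rho\big)_+ .$$

## III. Tight Bounds for One-shot NILM

In one-shot inference the state lies in $S=\{x:\|x-X_0\|_1\le U\}$. The *nearest-level decoder* returns a state of $S$ whose level is closest to $Y_1$.

**Theorem 1.** *Let the noise have a positive, even, log-concave density, and put $q(v)=\Pr(|n_1|>v)$. For a pseudometric $d$ on $\{0,1\}^N$, let*

$$\omega=\max_{x,x'\in S}d(x,x')\,q\big(c(x,x')/2\big).$$

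*Every algorithm has $\mathbf E\,d(\hat X_1,X_1)\ge\omega/2$ for some fixed load. The nearest-level decoder has $\mathbf E\,d(\hat X_1,X_1)\le2\omega$ for every load. In particular, for Laplace noise and Hamming distance,*

$$\frac{\omega}{2N}\le\mathcal E_1\le\frac{2\omega}{N},\qquad \omega=\max_{x,x'\in S}\|x-x'\|_1\,e^{-\epsilon c(x,x')/\delta}. \tag{1}$$

The decoder does not depend on $d$. Taking $d(x,x')=|x_i-x_i'|$ shows that it is optimal within a factor of 4 for all appliances at once. The optimal error probability for appliance $i$ lies between $\frac12e^{-\epsilon c_i/\delta}$ and $2e^{-\epsilon c_i/\delta}$, where $c_i$ is the least gap between two states of $S$ that disagree on $i$.

To compare with [1], suppose that a stability inequality $\|x-x'\|_1\le C|\mathbf P\cdot(x-x')|$ holds on $S$. Then

$$\omega\le C\max_{c\ge0}(2\rho+c)e^{-\epsilon c/\delta}\le C(2\rho+\delta/\epsilon),$$

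which gives the rate of [1, Theorem 3] for $\rho=O(\delta)$. By (1), however, the true error for large $\epsilon$ is of order $e^{-\epsilon c_0/\delta}$, where $c_0=\min_ic_i$. It either decays exponentially or stays bounded away from zero. If $c_0>\delta$, the nearest-level decoder eventually exceeds the accuracy ceiling that [1, Theorem 4] states for compressive sensing.

**Remark:** The constant $C(\mathbf P)$ in [1] requires small restricted isometry constants for a $1\times N$ matrix. Those constants are at least 1 from order 2 on, so an extra hypothesis such as the inequality above is needed. Indeed, for $N\ge2$ equal powers and $X_0=0$, Eq. (1) gives $\mathcal E_1\ge1/N$ however small $\delta$ is. Our proofs use no result of [1].

## IV. Tight Bounds for Multi-shot NILM

### A. Bounds Independent of the Horizon

Let $\Omega_j$ be the maximum of $\|x-x'\|_1e^{-uc(x,x')}$ over all states with $\|x-x'\|_1\le j$. Theorem 1 already removes the factors $T$ and $1/T$.

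**Proposition 1.** *For all $\epsilon>0$ and $T\ge2m$,*

$$\frac{\Omega_{2U}}{8N}\le\mathcal E_T^{\rm fix}\le\mathcal E_T\le\frac{2\Omega_N}{N}.$$

The two sides can be far apart when distant states have overlapping bands. Such states can be told apart only by their history, so a mistake can persist. We now quantify this effect.

### B. The Optimal Error

**Definition 1.** Two distinct states form a *silent pair* if their gap is zero. A *split* of length $\ell\ge1$ is a pair of paths $(x_j)_{j=0}^\ell$ and $(x_j')_{j=0}^\ell$ with $x_0=x_0'$ and $x_j\ne x_j'$ for $j\ge1$. Its *cost* is $\sum_jc(x_j,x_j')$. An *escape* is a split whose last pair is silent and whose other pairs are not. We define:

- $a=\min\{c(x,x'):0<\|x-x'\|_1\le2U\}$, which is the least cost of a split of length one;
- $h$, the least cost of an escape;
- $k$, such that $k+1$ is the greatest length of an escape of cost $h$.

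An escape exists exactly when a silent pair does. If there is none, we set $h=\infty$ and $k=1$. These numbers do not depend on $\epsilon$ or $T$, and they can be found by a shortest-path computation on pairs of states.

**Theorem 2.** *There are constants $C_1,C_2>0$, depending only on $\mathbf P,\rho,U,\delta$, such that for all $\epsilon>0$ and $T\ge\max\{4m,8k\}$,*

$$C_1\Phi\le\mathcal E_T\le C_2\Phi,\qquad \Phi=e^{-\epsilon a/\delta}+\min\big\{1,\ T(1+\epsilon)^{k-1}e^{-\epsilon h/\delta}\big\}.$$

*If $a>0$, Algorithm 1 below with $\kappa=0$ attains the upper bound.*

There are therefore three kinds of household.

1. If $a=0$, the error is of constant order at every noise level.
2. If $h=\infty$, errors do not accumulate.
3. Otherwise, for large $\epsilon$, the error is of order $e^{-\epsilon a/\delta}$ until the second term takes over. It then grows linearly in $T$ and reaches constant order at $T\asymp\epsilon^{1-k}e^{\epsilon h/\delta}$.

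In the third case, $\epsilon$ has a direct physical meaning: $\epsilon h/\delta$ is, to first order, the logarithm of the time for which reliable monitoring can be guaranteed.

### C. An Optimal Online Algorithm

Fix a tolerance $0\le\kappa<a$, and call two distinct states *close* if their gap is at most $\kappa$. The ordinary Viterbi algorithm keeps comparing the two members of a silent pair, and the fluctuation may favor the wrong one indefinitely. We make each such comparison once, before using the new reading, and discard the loser.

**Algorithm 1: Pruned Viterbi Inference**

Set $V_0(X_0)=0$ and $V_0(x)=\infty$ for $x\ne X_0$. For $t=1,2,\dots$:

1. For every $x$, compute $W_t(x)=\min\{V_{t-1}(x'):\|x-x'\|_1\le U\}$.
2. If some $x'$ close to $x$ has $W_t(x')\le W_t(x)$, set $V_t(x)=\infty$. Otherwise set $V_t(x)=W_t(x)+r_t(x)$, where $r_t(x)=\operatorname{dist}(Y_t,I(x))$.
3. Output any minimizer $\hat X_t$ of $V_t$.

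The algorithm works on all $2^N$ states. With $\kappa=0$ it needs neither $\epsilon$ nor $T$.

Let $A_\ell$ be the least cost of a split of length $\ell$ with no close pair. Let $H_\ell$ be the least cost of such a split that can be extended by one step to a close pair. An empty minimum is $\infty$. Let $G_\ell(v)=e^{-v}\sum_{i=0}^{\ell-1}v^i/i!$, with $G_\ell(\infty)=0$.

**Proposition 2.** *For every load, every $\epsilon>0$ and every $t$, Algorithm 1 satisfies*

$$\Pr(\hat X_t\ne X_t)\le\sum_{\ell\ge1}G_\ell(uA_\ell)+t\sum_{\ell\ge1}G_\ell(uH_\ell).$$

*If $\kappa=8\lambda<a$, the right side is at most $3e^{-ua/2}+3t\,e^{-u\min_\ell H_\ell/4}$.*

### D. The Long-run Limit

Let $b$ be the largest size of a set of appliances whose subset sums differ pairwise by more than $\rho$. These sums lie in $[0,bP_{\max}]$, so $(2^b-1)\rho\le bP_{\max}$. For integer powers we also have $2^b-1\le bP_{\max}$, even if $\rho=0$. For example, integer powers up to 3000 W give $b\le15$ for every $N$.

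**Theorem 3.** *Let $\epsilon>0$, $0<\eta<1$ and $T\ge3(N/\eta)^3\exp(\lfloor b/U\rfloor P_{\max}/\lambda)$. Then*

$$1-\mathcal E_T^{\rm fix}\le\frac12+\frac b{2N}+\eta .$$

*This holds even for fixed loads in which each appliance switches at most twice.*

The required horizon is exponential in $\epsilon$, but only cubic in $N$ when $b$ and $P_{\max}$ are bounded.

The term $b/(2N)$ cannot be reduced. Take $N-b$ appliances of power $\rho>0$, and $b$ appliances of powers $M,2M,\dots,2^{b-1}M$. As $M\to\infty$, the large appliances can be decoded from each reading alone. Guessing the others gives accuracy tending to $\frac12+\frac b{2N}$, uniformly in $T$.

**Remark:** Reactive loads are used only in the converse for the second term of $\Phi$. For fixed loads, $\mathcal E^{\rm fix}_T$ still has order $\Phi$ whenever the first term dominates, by Proposition 1. This includes all households of the first two kinds. It also has order $\Phi$ for $T\ge Ce^{C\epsilon}$, with $C$ depending on $\mathbf P,\rho,U,\delta$ (Appendix F). We do not determine $\mathcal E_T^{\rm fix}$ for every household between these ranges.

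## V. Case Studies

### A. A Small Change in One Rating

Let $U=1$ and $\rho=0$. For $\mathbf P=(100,200,400,800,1600)$ there is no silent pair, and $\mathcal E_T\asymp e^{-100u}$ uniformly in the horizon.

Now replace 1600 by 1500. We still have $a=100$, but $(11110,00001)$ becomes the unique silent pair. In any escape, consider the step at which the paths first disagree on the last appliance. The level difference changes there by at least $1500-800=700$. Hence the gaps just before and after this step sum to at least 700, and an escape of cost 700 has no other positive gap. The paths

$$01000\to01100\to01110\to11110,\qquad 01000\to00000\to00001\to00001$$

have gaps $600,100,0$. Thus $h=700$ and $k=2$, and

$$\mathcal E_T\asymp e^{-100u}+\min\{1,\,T(1+\epsilon)e^{-700u}\}.$$

### B. Linear Accumulation for Fixed Loads

The upper bound of Theorem 2 cannot be improved in general by restricting to fixed loads.

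**Proposition 3.** *There is a household with $N=16$, $U=4$, $\rho=0$ and $a=h=k=1$ for which $\mathcal E_T^{\rm fix}\asymp\min\{1,Te^{-\epsilon/\delta}\}$, uniformly in $\epsilon>0$ and $T\ge16$.*

## VI. Conclusion

We have determined the optimal worst-case error of NILM under Laplace noise. One-shot inference is governed by the gaps between appliance combinations. Multi-shot inference also depends on the cheapest way for two histories to reach different states with the same reading.

Two questions remain. The first is the order of $\mathcal E_T^{\rm fix}$ for every household at intermediate horizons. The second is a version of Theorem 2 whose constants, like those of Theorem 1, do not depend on the household.

## Appendix

We use the two-point method in the following form.

**Lemma 1.** *Suppose two loads have $X_t=x$ and $X_t=x'$ respectively, and their released data have densities $p$ and $p'$. For any algorithm, the average of $\mathbf E\,d(\hat X_t,X_t)$ over the two loads is at least $\frac12d(x,x')\int\min(p,p')$.*

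*Proof.* Bound both densities below by their minimum, and use $d(\hat X_t,x)+d(\hat X_t,x')\ge d(x,x')$. ∎

We call $\int\min(p,p')$ the *overlap*. It equals one minus the total variation distance. A lower bound for a random mixture of fixed loads is also a lower bound on $\mathcal E_T^{\rm fix}$.

### A. Proof for Theorem 1

*Converse.* Take $x,x'$ attaining $\omega$, and choose readings in their bands at distance $c(x,x')$. The noise density is even and nonincreasing on $[0,\infty)$, so the overlap is $q(c(x,x')/2)$. Lemma 1 gives the bound $\omega/2$.

*Achievability.* The tail of a log-concave density is log-concave [17]. Thus $\log q$ is concave on $[0,\infty)$ and vanishes at 0, which gives

$$q(v+w)\le q(v)q(w)\qquad(v,w\ge0). \tag{2}$$

Condition on the true state $x$ and its reading. Measure all levels and readings relative to $\mathbf P\cdot x$. Let $0=s_0<s_1<\cdots$ be the distinct nonnegative levels of $S$. Put $v_j=(s_j/2-\rho)_+$ and $q_j=q(v_j)$, so that $q_0=1$.

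A state of level $s_j$ has gap $2v_j$ from $x$, so its $d$-distance from $x$ is at most $\omega/q_j$. Let $\hat s$ be the level of the output. Then

$$d(\hat X_1,x)\le\omega(1+Z_++Z_-),\qquad Z_+=\sum_{j\ge1}\Big(\frac1{q_j}-\frac1{q_{j-1}}\Big)\mathbf 1\{\hat s\ge s_j\},$$

where $Z_-$ is defined in the same way from the negative levels.

Terms with $v_j=0$ vanish. If $v_j>0$, the event $\hat s\ge s_j$ forces $Y_1\ge(s_{j-1}+s_j)/2$, and hence

$$n_1\ge(s_j/2-\rho)+s_{j-1}/2\ge v_j+v_{j-1}.$$

By (2), this has probability at most $q_jq_{j-1}/2$. The sum therefore telescopes:

$$\mathbf EZ_+\le\frac12\sum_{j\ge1}(q_{j-1}-q_j)\le\frac12 .$$

The same holds for $Z_-$, so the expected loss is at most $2\omega$. For Laplace noise, $q(c/2)=e^{-uc}$, which gives (1). ∎

### B. Proof for Proposition 1

The proof above works for any set $S$ of states. Apply the nearest-level decoder with $S=\{0,1\}^N$ in each slot. Since $n_t$ is independent of $(X_t,y_t)$, the upper bound follows.

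For the lower bound, take $x,x'$ attaining $\Omega_{2U}$, with readings at distance $c(x,x')$. There is a state $z$ within distance $U$ of both. The load moves to $z$ in $m$ slots. In slots $m+1,m+3,\dots$ it visits $x$ or $x'$ according to independent fair coins, and it returns to $z$ in between.

There are at least $(T-m)/2\ge T/4$ visits. Conditionally on the other coins, Lemma 1 gives an expected Hamming error of at least $\Omega_{2U}/2$ at each visit. ∎

### C. Proof for Proposition 2

For all states $x,x'$ and all slots $j$,

$$c(x,x')\le r_j(x)+r_j(x'),\qquad r_j(X_j)\le|n_j|. \tag{3}$$

Call $x$ *alive* at time $j$ if $V_j(x)<\infty$. By Step 2, two close states are never both alive. Let $\tau$ be the first time at which the true state is not alive, with $\tau=\infty$ if there is none. For $s<t\le\tau$, following the true path gives

$$W_t(X_t)\le V_s(X_s)+\sum_{s<j<t}r_j(X_j)<\infty. \tag{4}$$

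Let $t\le\tau$, and let $z\ne X_t$ have $W_t(z)<\infty$. Tracing back the minimizers in Step 1 gives a path $Z_0=X_0,\dots,Z_t=z$ whose states before time $t$ are alive. Let $s<t$ be the last time with $Z_s=X_s$. Then

$$W_t(z)=V_s(X_s)+\sum_{s<j<t}r_j(Z_j). \tag{5}$$

For $s<j<t$, the states $X_j$ and $Z_j$ are distinct and both alive, so they are not close. We apply this to two events.

*Case 1: $\tau=t$.* Some $z$ close to $X_t$ has $W_t(z)\le W_t(X_t)$. Put $\ell=t-1-s$. If $\ell=0$, then $c(z,X_t)\ge a>\kappa$, a contradiction. So the two paths on $[s,t-1]$ form a split of the kind counted by $H_\ell$. By (4) and (5), $\sum_{s<j<t}r_j(Z_j)\le\sum_{s<j<t}r_j(X_j)$. With (3), this gives

$$H_\ell\le\sum_{s<j<t}c(X_j,Z_j)\le2\sum_{j=t-\ell}^{t-1}|n_j|.$$

*Case 2: $\tau>t$ and $\hat X_t\ne X_t$.* Take $z=\hat X_t$ and $\ell=t-s$. Since $V_t(z)\le V_t(X_t)<\infty$, both states are alive and hence not close. The paths on $[s,t]$ form a split of the kind counted by $A_\ell$. Adding the terms $r_t$ to (4) and (5) gives, in the same way,

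$$A_\ell\le2\sum_{j=t-\ell+1}^{t}|n_j|.$$

Both conclusions involve only the noise, so it does not matter how the load was chosen. The variables $|n_j|/\lambda$ are independent standard exponentials, and a sum of $\ell$ of them has tail $G_\ell$. A union bound over $\ell$, and over the $t$ possible values of $\tau\le t$, proves the first claim.

The formula for $G_\ell$ and Chernoff's bound give

$$G_\ell(v)\le(1+v)^{\ell-1}e^{-v},\qquad G_\ell(v)\le2^\ell e^{-v/2}. \tag{6}$$

If $\kappa=8\lambda$, then $uA_\ell\ge ua+4(\ell-1)$ and $uH_\ell\ge4\ell$. Hence

$$G_\ell(uA_\ell)\le2(2/e^2)^{\ell-1}e^{-ua/2},\qquad G_\ell(uH_\ell)\le(2/e)^\ell e^{-uH_\ell/4}.$$

Both geometric series sum to less than 3. ∎

### D. Proof for Theorem 2

Proposition 1 gives

$$e^{-ua}/(8N)\le\mathcal E_T\le1. \tag{7}$$

Also $e^{-ua}\le\Phi\le2$, so the case $a=0$ is settled. Let $a>0$, and let $g$ be the least positive gap between two states. If $ug<4$, then $e^{-ua}\ge e^{-4a/g}$, and (7) again suffices. From now on $ug\ge4$, that is, $\lambda\le g/8$.

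*Achievability.* Apply Proposition 2 with $\kappa=0$. Then $A_\ell,H_\ell\ge\ell g$. If $h=\infty$, the second sum vanishes. Otherwise $h=\min_\ell H_\ell$, and $k$ is the largest $\ell$ with $H_\ell=h$.

For $\ell\ge4h/g$, the second bound in (6) gives

$$G_\ell(uH_\ell)\le(2/e)^\ell e^{-u\ell g/4}\le(2/e)^\ell e^{-uh}.$$

These terms sum to at most $3e^{-uh}$. Finitely many terms remain, and we use the first bound in (6) for them. A term with $H_\ell>h$ is $O(e^{-uh})$. A term with $H_\ell=h$ has $\ell\le k$, so it is at most $(1+uh)^{k-1}e^{-uh}$. Thus

$$\sum_\ell G_\ell(uH_\ell)=O\big((1+\epsilon)^{k-1}e^{-uh}\big).$$

Since $A_1=a$ and $A_\ell>a$ for $\ell\ge2$, the same argument gives $\sum_\ell G_\ell(uA_\ell)=O(e^{-ua})$. The expected normalized error in slot $t$ is at most $\Pr(\hat X_t\ne X_t)\le1$. Hence $\mathcal E_T\le C_2\Phi$.

*Converse.* By (7), only the second term of $\Phi$ remains, so let $h<\infty$. Take an escape $(x_j^0),(x_j^1)$ of length $k+1$ and cost $h$. Write its gaps as $\gamma_1,\dots,\gamma_k,0$, where each $\gamma_j\ge g$. At step $j\le k$, choose readings for the two paths at distance exactly $\gamma_j$. Choose a point $y^*$ common to the two final bands.

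Let $p_0,p_1$ be the densities of the first $k$ released readings along the two paths, and let $\beta$ be their overlap.

We first bound $\beta$. Translate and reflect the coordinates so that the two readings at step $j$ are $\pm\gamma_j/2$. On the box $|w_j|\le\gamma_j/2$,

$$\min(p_0,p_1)(w)=(2\lambda)^{-k}\exp\Big(-uh-\Big|\sum_jw_j\Big|\Big/\lambda\Big).$$

Consider the region where $|w_j|\le g/(4k)$ for $j<k$ and $|\sum_jw_j|\le\lambda$. It lies in the box, because $|w_k|\le\lambda+g/4\le g/2$. Its volume is $2\lambda(g/(2k))^{k-1}$. Therefore

$$\beta\ge e^{-1}\Big(\frac{ug}{2k}\Big)^{k-1}e^{-uh}. \tag{8}$$

We now build the load by rejection sampling. It moves to $x_0^0$ in $m$ slots and then plays up to $R=\lfloor T/(8k)\rfloor$ rounds. Each round goes as follows.

1. Draw a fresh fair bit $\sigma$, and follow path $\sigma$ for $k$ steps. Let $w$ be the readings released during these steps.
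2. *Accept* with probability $\min(p_0,p_1)(w)/p_\sigma(w)$. In that case, move to $x^\sigma_{k+1}$ and stay there forever with reading $y^*$.
3. Otherwise, retrace the $k$ steps.

If no round is accepted, the load stays at $x_0^0$. Each round is accepted with probability $\beta$, given the earlier rounds. All movement ends by slot $m+2kR\le T/2$.

Consider the event that round $i$ is accepted with bit $\sigma$. The density of the released data on this event is a product of three factors. The factor for the earlier slots does not involve $\sigma$. The factor for round $i$ is $\frac12\min(p_0,p_1)(w)$. The later readings are $y^*$ plus independent noise. The product is the same for both values of $\sigma$.

Hence, given acceptance and all released data, the two distinct final states are equally likely. On this event, every algorithm has expected Hamming error at least $1/2$ in each slot $t>T/2$. It follows that

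$$\mathcal E_T\ge\frac{1-(1-\beta)^R}{4N}\ge\frac{1-e^{-1}}{4N}\min\Big\{1,\frac{T\beta}{16k}\Big\}. \tag{9}$$

Since $ug\ge4$, we have $u\asymp1+\epsilon$. Substituting (8) into (9) and averaging with the lower bound in (7) gives $\mathcal E_T\ge C_1\Phi$. ∎

### E. Proof for Proposition 3

*The household.* Take eight *markers* indexed by $\mathbb Z_8$, and four *pairs* of appliances indexed by $i=0,\dots,3$. For $j\in\mathbb Z_8$, define a state $z_j$ as follows. Marker $j$ is the only marker on, and pair $i$ is on exactly when $j\in\{i+1,\dots,i+4\}$. Then $\|z_j-z_{j+1}\|_1=4$ and $\|z_j-z_{j+4}\|_1=10$.

Treat the eight powers of the paired appliances and three numbers $L_0,L_1,L_2$ as free parameters, and put $L_3=L_1+1$. Set the marker powers so that $z_j$ has level $L_{j\bmod4}$.

Let $D\in\{-1,0,1\}^{16}$ be nonzero, with marker entries $\alpha_0,\dots,\alpha_7$. Then

$$\mathbf P\cdot D=\sum_{r=0}^3(\alpha_r+\alpha_{r+4})L_r+\mathbf P\cdot\Big(D-\sum_j\alpha_jz_j\Big),$$

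and the last vector is supported on the paired appliances. This affine function of the parameters vanishes identically only if $D=\sum_{r=0}^3\alpha_r(z_r-z_{r+4})$.

On the four pairs, the vectors $z_r-z_{r+4}$ have the sign patterns $(----)$, $(+---)$, $(++--)$ and $(+++-)$. These are linearly independent, so such a $D$ has a nonzero paired entry. All its paired entries have the same parity, so all eight are nonzero. It also has at least two nonzero marker entries, and thus $\|D\|_1\ge10$.

The parameter region where all powers are positive contains arbitrarily large cubes. We can therefore pick an integer point in it at which $\mathbf P\cdot D\ne0$ whenever $0<\|D\|_1\le8$. Then $a\ge1$. The paths $z_0,z_1,z_2$ and $z_0,z_7,z_6$ form an escape of cost 1, and all gaps are integers. Hence $a=h=k=1$, and Theorem 2 gives the upper bound.

*The load.* Move to $z_0$ in four slots, take $R=\lfloor T/8\rfloor$ double steps around the cycle in independent random directions, and then stop. All movement ends by slot $T/2$.

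The levels after each double step are deterministic. The levels halfway through are independent and uniform on $\{L_1,L_3\}$, and they determine the path. Changing one of them shifts all later positions by 4. So the final state is one of two states at distance 10, determined by the parity of the number of visits to $L_3$.

Let $p,p'$ be the Laplace densities centered at $L_1,L_3$. Their total variation distance is $1-e^{-u}$. The densities of the halfway readings given even and odd parity differ by $2^{1-R}(p-p')^{\otimes R}$. Their total variation distance is therefore $(1-e^{-u})^R$. Lemma 1 gives

$$\mathcal E_T^{\rm fix}\ge\tfrac5{32}\big(1-(1-e^{-u})^R\big)\asymp\min\{1,Te^{-u}\}.\qquad∎$$

### F. Proof for Theorem 3

We first show that a transition made at a random time is hidden by the noise.

**Lemma 2.** *Let the bands of $x^0,\dots,x^J$ share a point $y^*$, where $J\le N$. Suppose that each $x^j$ can be reached from $x^{j-1}$ in $L\le N$ slots, with readings whose distances from $y^*$ sum to at most $B$. If $0<\eta<1$ and $T\ge3(N/\eta)^3e^{B/\lambda}$, then*

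$$\mathcal E_T^{\rm fix}\ge\frac{\|x^J-x^0\|_1}{2N}-\eta .$$

*Proof.* Let $R=\lceil Ne^{B/\lambda}/\eta^2\rceil$. We compare two loads, both of which first move to $x^0$ along the same shortest path in $m$ slots.

The first load then stays at $x^0$ with reading $y^*$. The second goes through $J$ stages, each made of $R$ blocks of $L$ slots. In stage $j$ it moves from $x^{j-1}$ to $x^j$ during one block, chosen uniformly and independently. At all other times its reading is $y^*$. The stages end by slot

$$m+JRL\le3N^3e^{B/\lambda}/\eta^2\le\eta T.$$

Under the first load, the likelihood ratio of a stage is the average of $R$ independent variables. Each has mean 1 and is at most $e^{B/\lambda}$. The $\chi^2$-divergence of a stage is therefore at most $e^{B/\lambda}/R$.

The Kullback–Leibler divergence is at most the $\chi^2$-divergence and adds over the independent stages, so its total is at most $\eta^2$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [9], the overlap is at least $1-\eta$. Applying Lemma 1 to each slot $t>\eta T$ gives

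$$\mathcal E^{\rm fix}_T\ge(1-\eta)^2\,\frac{\|x^J-x^0\|_1}{2N}\ge\frac{\|x^J-x^0\|_1}{2N}-\eta.\qquad∎$$

Applied to a silent pair with $J=1$ and $\eta=1/(4N)$, Lemma 2 gives $\mathcal E_T^{\rm fix}\ge1/(4N)$ for $T\ge Ce^{C\epsilon}$. This proves the claim in the remark after Theorem 3.

For the theorem itself, we may assume $b<N$. By the definition of $b$, any $b+1$ appliances support a nonzero $D\in\{-1,0,1\}^N$ with $|\mathbf P\cdot D|\le\rho$. Pick such a vector, remove its support, and repeat until at most $b$ appliances remain. This gives $D_1,\dots,D_J$ with disjoint supports, each of size at most $b+1$, that together cover at least $N-b$ appliances.

Choose the sign of each $D_j$ in turn so that $\mathbf P\cdot D_j$ opposes the preceding partial sum. Then $|\mathbf P\cdot(D_1+\dots+D_j)|\le\rho$ for all $j$. Let $x^0$ be on exactly where some $D_j$ equals $-1$, and put $x^j=x^{j-1}+D_j$. These are valid states, their bands all contain $y^*=\mathbf P\cdot x^0$, and $\|x^J-x^0\|_1\ge N-b$.

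Order the switches of $D_j$ as follows. While both kinds of switch remain, turn an appliance on if the level is at most $y^*$, and turn one off otherwise. Once only one kind remains, the level moves monotonically to $\mathbf P\cdot x^j$. The level thus stays within $\max\{\rho,P_{\max}\}$ of $y^*$, so every intermediate band contains a reading within $P_{\max}$ of $y^*$.

Performing up to $U$ switches per slot completes the move in $L=\lfloor b/U\rfloor+1\le N$ slots, and the last reading is $y^*$. Lemma 2 applies with $B=\lfloor b/U\rfloor P_{\max}$ and gives

$$\mathcal E_T^{\rm fix}\ge\frac{N-b}{2N}-\eta.$$

Each appliance switches at most once on the way to $x^0$ and at most once afterwards. ∎
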